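# A lexicon generation algorithm for lossy compression of repetitive documents

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern-matching compressor replaces noisy glyphs by indices into a codebook, and then compresses the indices with a text model. Known guarantees for codebook generation ignore the order of the indices. We ask whether an efficient encoder can compete with the best codebook and text model chosen together. For Hamming distortion it can, up to a polylogarithmic factor in size. Suppose a string of length $n$, over at most $n$ letters, is within distance $D$ of some string of substring complexity $k$, such as a string with a Lempel–Ziv parse or grammar of size $k$. Our deterministic polynomial-time algorithm encodes it in $O(k\epsilon^{-8}\log^8 n)$ bits with distortion at most $(1+\epsilon)D$. The errors may be adversarial and $D$ is unrestricted. The output is not an ordinary grammar, but a dictionary of averaged words that the decoder thresholds.

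## 1 INTRODUCTION

A pattern-matching compressor for scanned text makes two decisions:

- **Spell** the document: choose a codebook of patterns, and a pattern for each glyph.
- **Model** the resulting sequence of indices, so that repeated words and passages are cheap to transmit.

Zhang, Danskin and Young [1] treat the first decision as a fixed-cost median problem. Their greedy algorithm, GKM, pays the distortion of an optimal codebook once and its cost a logarithmic number of times. They close by noting that their objective omits the indices, and so gives no reward for spelling consistently.

We ask whether a guarantee of the same form survives when both decisions are optimized together. The competitor may now misread glyphs on purpose, to make repeated passages identical at every length from one glyph to the whole document.

We measure the competitor's reconstruction $y$ by its *substring complexity* [5, 6],
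$$\delta(y)=\max_{\ell\ge1}\ \frac{\text{number of distinct substrings of } y \text{ of length } \ell}{\ell}.$$
Up to a constant factor, $\delta(y)$ is at most the size of any LZ77 parse, grammar or bidirectional copying scheme for $y$ [6]. Section 4 also bounds it for a codebook followed by a finite-state text model. The *distortion* of a reconstruction is the number of positions in which it differs from the input. Our main contribution is the following.

**Theorem.** *There are a deterministic polynomial-time encoder and decoder with the following property. The encoder is given $x\in\Sigma^n$, where $2\le|\Sigma|\le n$, an integer $D\ge0$, and $0<\epsilon\le1$. The decoded string has distortion at most $(1+\epsilon)D$. For every $y\in\Sigma^n$ with distortion at most $D$, the encoding has*
$$O\big(\delta(y)\,\epsilon^{-8}\log^8 n\big)$$
*bits.*

For example, take any binary string with a grammar of polylogarithmic size, and let an adversary flip 10% of its bits. From the corrupted string alone, the encoder finds a description of polylogarithmic length that is wrong in at most 10.1% of the positions. Some polylogarithmic factor is necessary even for $D=0$, since there are families of strings that need $\Omega(\delta\log(n/\delta)\log n)$ bits [6, Theorem IV.5].

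The obvious approach is to cluster letters, then pairs, then quadruples, and so on. The triangle inequality then charges for the noise again at each of $\log n$ lengths. We avoid this by replacing each block with a weighted combination of many patterns. We show that this moves the string essentially no farther from *any* nearby string of low complexity. So the step can be repeated at all lengths, although the competitor is never identified.

## 2 PREVIOUS WORK

The guarantees of Hochbaum [2], Lin and Vitter [3], and GKM [1] concern one codebook and do not charge for indices. Minimum-entropy set cover [4] charges for index frequencies, but not for their order.

For $D=0$, the smallest grammar can be approximated within a logarithmic factor [7, 8], and every string can be stored in $O(\delta\log(n/\delta))$ machine words [6]. Work on sensitivity [9, 10] studies how edits worsen or improve such parses. Each substitution adds at most one to $\delta$, so storing $x$ exactly takes $O((\delta(y)+D)\log n)$ words. The theorem removes the dependence on $D$ from the size.

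In information theory, it is classical to compress an individual sequence by searching its distortion ball for a compressible string. See Yang and Kieffer [11], Merhav [12] and, for Kolmogorov complexity, Vereshchagin and Vitányi [13]. The Lempel–Ziv schemes of this kind take time exponential in their block length, and short blocks cannot see long repeats.

The closest polynomial-time guarantee that we know is for tensor trains. Mahankali, Woodruff and Zhang [14] obtain $(1+\epsilon)$ times the optimal Frobenius error by enlarging the rank. This applies to a string folded into a tensor. However, the size is quadratic in the rank, and only aligned repeats help. The string of length $n$ with a one at every multiple of $\sqrt n+1$ has $\delta\le2$, yet it folds into an identity matrix of rank $\sqrt n$.

We know of no earlier polynomial-time encoder with size $\delta(y)\,\mathrm{polylog}\,n$ and distortion $O(D)$, let alone $(1+\epsilon)D$.

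## 3 THE GREEDY AVERAGING ALGORITHM

Round $\epsilon$ down to a power of two. If $\epsilon<1/n$, we can send $x$ verbatim, so assume $\epsilon\ge1/n$. Pad $x$ and $y$ with a fixed letter so that $n\ge16$ is a power of two. This adds at most one to $\delta(y)$, and the decoder discards the padding. Assume $D\le n$. If $D=0$, replace it by $1/4$, which still permits no errors.

A *gray letter* is a vector in $\mathbb R^\Sigma$, and an ordinary letter is identified with a unit coordinate vector. Strings of gray letters carry the Euclidean inner product and norm. A *lexicon* is a list of rules, each defining a word of length at most $n$ as one of the following:

1. a single gray letter, given by its nonzero coordinates;
2. the concatenation of two earlier words;
3. a substring of an earlier word;
4. a linear combination of two earlier words of equal length.

All numbers in the rules are dyadic rationals with $O(\log n)$ bits. The *size* is the number of rules plus the number of listed coordinates. A lexicon of polynomial size $Z$ takes $O(Z\log n)$ bits. It can be evaluated exactly in polynomial time, because its values have $O(Z\log n)$ bits.

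The encoder sends a lexicon and a threshold $\theta\in(0,1)$. The decoder evaluates the last word and replaces its $i$th gray letter by the nearest probability vector $w_i$. It outputs the first letter of $\Sigma$ at which the cumulative sum of $w_i$ exceeds $\theta$. For bitmaps this is ordinary thresholding.

### 3.1 Previous work.

Several ingredients are borrowed. Rules 1–3 come from collage systems [15], and keeping a few windows at each length comes from block trees [16]. We select windows with a greedy loop like that of GKM, using the analysis of Cornuéjols, Fisher and Nemhauser [17]. Building an approximation by small steps follows Frank and Wolfe [18] and the weak regularity argument of Frieze and Kannan [19]. Alternating a gradient step with a step that restores a short description follows Gopalan, Kalai and Klivans [20]. Averaging over thresholds is also standard in agnostic learning [21].

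The new part is the procedure that restores a short description (Claims 2–4).

### 3.2 A New Greedy Algorithm

The procedure has four parameters: an integer $k\ge1$, a number $\Delta>0$, a power of two $\eta\le1$, and a block length $m\le n/4$ that is a power of two. Set
$$K=3(k+1),\qquad \beta=1/\eta,\qquad \gamma=\eta^2/32 .$$

Positions are taken modulo $n$. For a string $v$, the *block* $v[p]$ is the cyclic substring of length $m$ starting at $p$. The *window* at $f$ consists of the $2m$ positions starting at $f$. It *offers* the blocks starting at $f,\dots,f+m-1$. A *grid* is a residue class of positions modulo $m$, so the blocks starting in a grid partition the string.

Given a gray string $u$, the procedure maintains an approximation $a$. In each round it forms the residual $r=u-a$ and the string $v=u+\beta r$, from which the patterns are cut. The *move* $(b,s)$ replaces $a[b]$ by $(1-\gamma)a[b]+\gamma v[s]$. Its *gain* is the resulting decrease in $\|u-a\|^2$:
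$$g(b,s)=2\gamma\langle r[b],\,v[s]-a[b]\rangle-\gamma^2\|v[s]-a[b]\|^2 .$$
For a window $f$, a grid $B$ and a set $S$ of windows, define
$$G(b,f)=\max\Big(0,\max_{0\le o<m}g(b,f+o)\Big),\qquad F_B(S)=\sum_{b\in B}\max_{f\in S}G(b,f),$$
with $F_B(\emptyset)=0$.

```
AVERAGE(u, m)
1. a ← 0
2. repeat
3.    r ← u − a;  v ← u + βr;  Φ ← ‖r‖² + ηΔ
4.    for each grid B: start with S_B = ∅ and, K times,
         add the window that most increases F_B(S_B)
5.    let B be the grid with the largest F_B(S_B)
6.    if F_B(S_B) < γΦ/8, return a
7.    for each b ∈ B, make the best move (b, s) with s offered
         by a window of S_B, if its gain is positive
```

### 3.3 Analysis.

**Claim 1:** *AVERAGE runs for at most $1+(8/\gamma)\ln(1+\|u\|^2/(\eta\Delta))$ rounds, and its output satisfies $\|a\|\le2\|u\|$.*

**Proof:** The blocks of a grid are disjoint, so line 7 decreases $\|u-a\|^2$ by exactly $F_B(S_B)$. Each completed round therefore multiplies $\Phi$ by at most $1-\gamma/8$. Initially $\Phi=\|u\|^2+\eta\Delta$, and always $\Phi\ge\eta\Delta$. The second statement follows from $\|u-a\|\le\|u\|$. ∎

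Now fix $y\in\Sigma^n$ with $\delta(y)\le k$. It is used only in the analysis. Let $\tilde y$ be $y$ with the letter at position $0$ replaced by a new symbol. Put two positions in the same *class* if the windows of $\tilde y$ starting there are equal. A window containing the new symbol is alone in its class, so $y$ itself agrees on all windows of a class.

For a class $C$, let $\mu(C)$ be the largest number of its members among $m$ consecutive positions. This can be large where $y$ is periodic, but the total is small.

**Claim 2:** $\sum_C\mu(C)\le Km$.

**Proof:** For $p\in C$, let $N(p)=|C\cap\{p,\dots,p+m-1\}|$. The maximum of $N$ on $C$ is $\mu(C)$. We show that $N$ takes every value $1,\dots,\mu(C)$ on $C$.

This is clear if $|C|=1$. Otherwise the windows of $C$ avoid position $0$, so $C\subseteq\{1,\dots,n-2m\}$, and $N=1$ at the largest member. From one member to the next, $N$ drops by at most one. So every value occurs between a maximizer and the largest member.

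The cyclic substring of $\tilde y$ of length $3m$ at $p$ determines both the class of $p$ and $N(p)$. Hence $\sum_C\mu(C)$ is at most the number of distinct such substrings. At most $3m$ of them contain the new symbol. The others are substrings of $y$, and there are at most $3mk$ of those. ∎

The next claim is the heart of the analysis.

**Claim 3:** *If $\delta(y)\le k$ and $\|u-y\|^2\le\Delta$, then the output of AVERAGE satisfies*
$$\|a-y\|^2\le\|u-y\|^2+\eta\Delta .$$

**Proof:** Suppose that the inequality fails at the start of some round. We show that line 6 does not return in that round.

Put $e=u-y$, so that $a-y=e-r$. Failure means $\|r\|^2-2\langle r,e\rangle>\eta\Delta$, or equivalently
$$\|r\|^2-\langle r,e\rangle>\Phi/2. \tag{1}$$

*A random move.* Choose a position $p$ and an offset $o\in\{0,\dots,m-1\}$ uniformly and independently. Choose $f$ uniformly from the class of $p$. Set $b=p+o$ and $s=f+o$. Then $b$ and $s$ are each uniform, window $f$ offers $s$, and $y[b]=y[s]$.

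Write $\mathcal E$ for $n/m$ times the expectation. For any gray strings $w,w'$ we have $\mathcal E\langle w[b],w'[b]\rangle=\langle w,w'\rangle$, and the same holds with $s$ in place of $b$. Define
$$Q(w,w')=\mathcal E\langle w[b],w'[s]\rangle .$$
Given the class and the offset, $b$ and $s$ are independent and identically distributed. So $Q(w,w')$ is $\mathcal E$ of the inner product of the conditional means of $w[b]$ and $w'[b]$. Thus $Q$ is symmetric and positive semidefinite, and $Q(w,w)\le\|w\|^2$ by Jensen's inequality. Expanding $Q(\beta r+e/2,\beta r+e/2)\ge0$ gives
$$\beta Q(r,r)+Q(r,e)\ge-\frac{Q(e,e)}{4\beta}\ge-\frac{\eta\Delta}{4}\ge-\frac\Phi4 . \tag{2}$$

*Its gain.* Since $y[b]=y[s]$, the direction of the move is
$$h=v[s]-a[b]=e[s]-e[b]+\beta r[s]+r[b].$$
By (1) and (2),
$$\mathcal E\langle r[b],h\rangle=Q(r,e)-\langle r,e\rangle+\beta Q(r,r)+\|r\|^2\ge\Phi/4 .$$
By the triangle inequality and $\beta\ge1$,
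$$\mathcal E\|h\|^2\le\big(2\|e\|+(\beta+1)\|r\|\big)^2\le8\big(\Delta+\beta^2\|r\|^2\big)\le8\beta^2\Phi .$$
Since $8\gamma\beta^2=1/4$, we obtain
$$\mathcal E\,g(b,s)\ge\gamma\Phi/2-8\gamma^2\beta^2\Phi=\gamma\Phi/4 .$$
For a grid $B$, let $V_B=\sum_{b\in B}\sum_f\Pr[f\mid b]\,G(b,f)$. The average of $V_B$ over the $m$ grids is $\mathcal E\,G(b,f)\ge\mathcal E\,g(b,s)$. So some grid $B$ has $V_B\ge\gamma\Phi/4$.

*The greedy choice.* Given $b$, the position $p$ is uniform among $m$ consecutive positions. So, if $C$ is the class of $f$,
$$\Pr[f\mid b]\le\lambda_f:=\frac{\mu(C)}{m|C|}.$$
Claim 2 gives $\sum_f\lambda_f\le K$. For any set $S$, write $c_b=\max_{f\in S}G(b,f)$, with $c_b=0$ if $S$ is empty. Write $t_+=\max(t,0)$. Then
$$\begin{aligned}
\sum_f\lambda_f\big(F_B(S\cup\{f\})-F_B(S)\big)&=\sum_{b\in B}\sum_f\lambda_f\,\big(G(b,f)-c_b\big)_+\\
&\ge\sum_{b\in B}\sum_f\Pr[f\mid b]\,\big(G(b,f)-c_b\big)=V_B-F_B(S).
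\end{aligned}$$
Each greedy step therefore gains at least $(V_B-F_B(S))/K$. After $K$ steps,
$$F_B(S_B)\ge\big(1-(1-1/K)^K\big)V_B\ge V_B/2\ge\gamma\Phi/8 .$$
The grid chosen in line 5 does at least as well, so line 6 does not return. ∎

We now apply AVERAGE at every length. Let $J=\log_2n-1$, and define
$$u_0=u,\qquad u_j=\mathrm{AVERAGE}(u_{j-1},2^{j-1})\quad(1\le j\le J). \tag{3}$$
The last call has $m=n/4$. The intermediate strings may be expensive to describe in full, but only a few pieces of each are needed.

**Claim 4:** *Suppose each letter of $u$ has at most $q$ nonzero coordinates, each dyadic with $O(\log n)$ bits. Suppose $\eta\ge n^{-O(1)}$, and each call in (3) runs for at most $T$ rounds. Then $u_J$ has a lexicon of size $O(KT(JT+q))$, which can be written down from the record of the moves.*

**Proof:** Call the contents of $v$ on a window used in line 7 a *template*. Each call has at most $KT$ templates. We add them to the lexicon in the order in which they were chosen. We first add the zero word of length $n$, using $O(\log n)$ rules.

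Consider a call with block length $m$, and suppose the templates of its first $t$ rounds have been added. Then any cyclic substring of $a$ of length at most $4m$, as it stands after those rounds, can be added with $O(t+1)$ rules. To do so, start from a zero word and replay the rounds. In each round, the grid cuts the substring into at most five parts. A part whose block moved becomes a linear combination of itself and a substring of a template. Then the parts are concatenated again.

A template of call $j$ is a substring of length $2m$ of $(1+\beta)u_{j-1}-\beta a$. The piece of $a$ takes $O(T)$ rules, by the preceding paragraph. If $j>1$, the piece of $u_{j-1}$ also takes $O(T)$ rules, since $2m$ is four times the previous block length. If $j=1$, that piece consists of two letters of $u$ and has size $O(q)$.

Finally, $u_J$ has length $n=4m$, so it takes $O(T)$ more rules. Summing over the templates gives the bound. ∎

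### 3.4 Averaging with error correction

Starting from $u=x$, Claims 3 and 4 give a short lexicon for a gray string near $y$. To obtain distortion $(1+\epsilon)D$, we alternate (3) with a small step toward $x$. Set
$$\tau=\epsilon/16,\qquad\rho=\tau\epsilon/64,\qquad\Delta=3D,$$
and let $\eta$ be the largest power of two not exceeding $\tau\epsilon/(12J)$. Below, $w_i(c)$ denotes the coordinate of the gray letter $w_i$ at the letter $c$.

```
ENCODE(x, D, ε, k)
1. u ← x
2. repeat 1 + 8/(τε) times
3.    compute u_J from u by (3)
4.    w ← u_J, with each letter replaced by the nearest
         probability vector
5.    if some θ in {2τ, 3τ, ..., 1−2τ} decodes w with at most
         (1+ε)D errors, return θ and the lexicon of u_J
6.    u ← w;  wherever 1 − w_i(x_i) > τ, add τ to u_i(x_i)
7.    set the coordinates of u below ρ to zero, and round
         the others down to multiples of n^(−6)
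8. report failure
```

**Claim 5:** *If some $y\in\Sigma^n$ has $\delta(y)\le k$ and distortion at most $D$, then ENCODE does not fail.*

**Proof:** Initially $\|u-y\|^2\le2D$. We show that an iteration that starts with $\|u-y\|^2\le2D$, and does not return, decreases $\|u-y\|^2$ by at least $\tau\epsilon D/4$. This can happen at most $8/(\tau\epsilon)$ times.

*Lines 3 and 4.* We have $J\eta\Delta\le\tau\epsilon D/4\le D$. By induction on $j$, Claim 3 applies to every call and gives
$$\|u_j-y\|^2\le\|u-y\|^2+j\eta\Delta\le\Delta .$$
Line 4 projects onto a convex set containing $y$, so it does not increase the distance to $y$. These two lines thus add at most $\tau\epsilon D/4$ to the squared distance.

*Line 5.* Put $\sigma_i=1-w_i(x_i)$. Write $\sigma_i=\alpha+\alpha'$, where $\alpha$ and $\alpha'$ are the masses that $w_i$ places before and after $x_i$ in the order of $\Sigma$. Position $i$ is decoded wrongly exactly when $\theta<\alpha$ or $1-\theta\le\alpha'$. The number of listed thresholds for which this happens is at most
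$$(\alpha/\tau-1)_++(\alpha'/\tau-1)_+\le(\sigma_i-\tau)_+/\tau .$$
There are $1/\tau-3$ thresholds, and each makes more than $(1+\epsilon)D$ errors. Hence
$$\sum_i(\sigma_i-\tau)_+\ge(1-3\tau)(1+\epsilon)D\ge(1+\epsilon/2)D. \tag{4}$$

*Line 6.* At a position with $\sigma_i>\tau$, one coordinate rises from $1-\sigma_i$ to $1-\sigma_i+\tau$. The corresponding coordinate of $y$ is $1$ if $y_i=x_i$, and $0$ otherwise. So the squared distance to $y$ changes by
$$2\tau\cdot\mathbf 1[y_i\ne x_i]-2\tau(\sigma_i-\tau)-\tau^2 .$$
By (4), the total change is at most $2\tau D-2\tau(1+\epsilon/2)D=-\tau\epsilon D$. In particular, $\|u-y\|^2\le2D$ after line 6. All coordinates remain in $[0,1]$.

*Line 7.* Lowering a coordinate increases the distance only if the corresponding coordinate of $y$ is $1$. Zeroing such a value $t<\rho$ adds at most $2\rho\le8\rho(1-t)^2$. So zeroing adds at most $8\rho\cdot2D=\tau\epsilon D/4$ in total. Rounding adds at most $2n\cdot n^{-6}$. This too is at most $\tau\epsilon D/4$, because $\epsilon\ge1/n$, $D\ge1/4$ and $n\ge16$.

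The net change is at most $-\tau\epsilon D+3\cdot\tau\epsilon D/4=-\tau\epsilon D/4$. ∎

**Proof of the Theorem:** We first bound the cost of ENCODE, whether or not its guess $k$ is correct.

At line 3, each letter of $u$ has coordinates in $[0,1]$ with sum at most $2$. So $\|u\|^2\le2n$, and line 7 ensures $q=O(1/\rho)=O(\epsilon^{-2})$. By Claim 1, $\|u_j\|^2\le4^j\cdot2n\le2n^3$ for all $j$. Also $\eta=\Theta(\epsilon^2/\log n)$ and $\Delta\ge3/4$. Claim 1 therefore gives
$$T=O(\eta^{-2}\log n)=O(\epsilon^{-4}\log^3n).$$
By Claim 4, any returned lexicon has size $O(k\epsilon^{-8}\log^7n)$, and so takes $O(k\epsilon^{-8}\log^8n)$ bits. The threshold and the original length take $O(\log n)$ more bits.

Each round uses polynomially many arithmetic operations. The numbers in (3) are dyadic and gain $O(\log n)$ bits per round, and line 7 of ENCODE resets their precision. Projection onto the probability simplex is computed exactly by sorting. So ENCODE runs in polynomial time for $k\le2n$.

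The encoder tries $k=1,2,4,\dots$ and keeps the first success. Line 5 certifies the distortion. By Claim 5, for every $y$ in the theorem, success comes no later than the first guess that is at least $\delta(y)+1$. That guess is $O(\delta(y))$. ∎

## 4 RESULTS FOR DOCUMENTS

Write a document as a binary string $x$ of $n$ pixels, by listing the bitmaps of its glyphs in reading order. As in [1], glyph positions are coded separately, and we treat glyph dimensions in the same way. A *spelling* replaces each glyph by a binary pattern of the same dimensions. Its distortion is the number of changed pixels. We charge a codebook its total area $A$, which is the estimate of cost used in the experiments of [1].

A *finite-state text model* is a deterministic automaton whose transitions are labelled by indices. The transitions leaving each state carry probabilities with sum at most one. Static context models of any order are examples. The code length of an index sequence is the sum of $\log_2(1/\text{probability})$ over the transitions that it takes.

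**Corollary 1:** *Suppose the document has a spelling with distortion at most $D$ and a codebook of area $A$. Suppose also that its index sequence has one of the following:*

1. *an LZ77 parse with $z$ phrases, in which case let $k=A+z$;*
2. *code length $L$ under a finite-state text model with $t$ transitions, in which case let $k=A+t+L$.*

*Given only $x$, $D$ and $\epsilon$, the encoder outputs $O(k\epsilon^{-8}\log^8n)$ bits with distortion at most $(1+\epsilon)D$.*

**Proof:** Let $y$ be the pixel string of the spelling. We show that $y$ has at most $k\ell$ distinct substrings of each length $\ell$.

In the first case, each phrase is either a new index or a copy of an earlier-starting stretch. Mark every pixel in the first occurrence of each pattern, and the last pixel of each copied phrase. There are at most $A+z$ marks. An occurrence of a substring that covers no mark lies inside a copied phrase, so it is not the leftmost occurrence. Hence there are at most $(A+z)\ell$ distinct substrings.

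In the second case, call a glyph *surprising* if its transition has probability at most $1/2$. At most $L$ glyphs are surprising, so at most $L\ell$ substrings contain the first pixel of one. At most $A$ distinct substrings lie within a single glyph. Any other substring is determined by the transition of its first glyph and the number of pixels, less than $\ell$, that it takes from that glyph. Indeed, each later glyph follows the unique transition of probability above $1/2$ from its state. This gives at most $t\ell$ more substrings. ∎

The objective in [1] is cost plus distortion, with distortion measured in bits. If each pixel is modelled as flipped independently with a common probability, then the least cross-entropy of a reconstruction with $D$ errors is $nH(D/n)$, where $H$ is the binary entropy function. We obtain a guarantee of the same shape as that of GKM.

**Corollary 2:** *Given $x\in\{0,1\}^n$ and $0<\epsilon\le1$, one can compute in polynomial time a lossless encoding of $x$ whose length is at most*
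$$(1+\epsilon)\,nH(D/n)+O\big(\delta(y)\,\epsilon^{-8}\log^8n\big)$$
*for every $y\in\{0,1\}^n$ whose distortion $D$ is at most $n/2$.*

**Proof:** Run the encoder for every $D\le n/2$. Append the number $E\le(1+\epsilon)D$ of errors, and the rank of the error set among sets of that size. This takes $nH(E/n)+O(\log n)$ bits. If $E\le D$, then $H(E/n)\le H(D/n)$. Otherwise, concavity gives $H(E/n)\le(E/D)H(D/n)\le(1+\epsilon)H(D/n)$. Output the shortest of these encodings. ∎

## 5 DISCUSSION

In [1], averaging and thresholding are postprocessing steps that sometimes make a codebook worse. Here averaging carries the proof. Gray words are passed unrounded from one length to the next, and the decoder thresholds only once, at the end.

This has a price. The decoded string has a short lexicon, but we do not show that it has a short LZ77 parse or grammar. We do not know whether the same guarantee is possible when the output must be one of those.

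The result is a worst-case guarantee, and we have not implemented the algorithm. The exponents are large and have not been optimized. The bound is informative for highly repetitive inputs. When a text model spends a constant number of bits per glyph, as on ordinary prose, it is no better than sending the indices directly.

Finally, our distortion counts substitutions. We do not treat insertions and deletions, or the sampling-error cross-entropy used in [1]. It would also be interesting to work on the page itself, without extracting glyphs. The main missing step there is a two-dimensional version of Claim 2.
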